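# Beyond Bakry–Émery: The Exact Threshold for Efficient Sampling on Powers of a Compact Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider sampling from $d\mu_h\propto e^{-h}d\mathrm{vol}$ on $M^N$, where $M$ is any fixed closed connected Riemannian manifold and $-\kappa g\preceq\nabla^2h\preceq Lg$. We show that this problem has a sharp computational transition at a constant $\kappa_*(M)$ defined on a single copy of $M$. For $\kappa\le\kappa_*$, geometric Langevin MCMC reaches 1-Wasserstein error $\varepsilon$ in $\mathrm{poly}(N,L)\,\tilde O(\varepsilon^{-2})$ steps, and the spectral gap is at least $\kappa_*-\kappa$ for every $N$. For each $\kappa>\kappa_*$ there is an $L$, independent of $N$, for which every algorithm needs $e^{\Omega(N)}$ local queries to $h$.

The threshold is always positive, and it strictly exceeds the least Ricci curvature, where the Bakry–Émery criterion stops. On the flat torus $(\mathbb R/2\pi\mathbb Z)^N$ it equals $0.6922\ldots$, and sampling above it is NP-hard. On compact semisimple Lie groups with the Killing metric it is at least $1.02$ times the Ricci curvature, in every dimension. On the unit sphere $S^n$ it is $n-1+\Theta(1/n)$.

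## 1 Introduction

The Langevin diffusion on a Riemannian manifold $X$,
$$dx(t)=-\tfrac12\nabla h(x(t))\,dt+dB_t,\tag{1.1}$$
leaves the Gibbs distribution $\mu_h$ invariant. Geometric Langevin MCMC replaces it by the iteration
$$x_{k+1}=\mathrm{Exp}_{x_k}\big(-\tfrac\delta2\nabla h(x_k)+\sqrt\delta\,\zeta_k\big),\tag{1.2}$$
with $\zeta_k$ a standard Gaussian in $T_{x_k}X$.

Cheng, Zhang and Sra [7] proved that (1.2) needs $\tilde O(\varepsilon^{-2})$ steps. Suppose $X$ is compact with diameter $\mathcal R$, that $\mathrm{Ric}\succeq\rho g$, and that $\nabla^2h\succeq-\kappa g$. Their bound is polynomial when $\kappa\le\rho$. This is the range of the Bakry–Émery condition $\mathrm{Ric}+\nabla^2h\succeq0$, the usual substitute for log-concavity on manifolds. When $\kappa>\rho$, their bound contains a factor $\exp(\Theta((\kappa-\rho)\mathcal R^2))$.

This paper determines where the exponential cost really begins, for all algorithms at once, when $X=M^N$.

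### Motivation for studying powers

Many high-dimensional compact state spaces are powers of a fixed manifold. Torsion angles of a molecule lie on a torus. Low-rank semidefinite programs lead to products of spheres [16], and lattice gauge fields to products of compact groups [20].

A closed manifold carries no nonconstant convex function, so the relevant question is how much nonconvexity $\kappa$ can be tolerated. Since $\mathcal R^2$ is proportional to $N$, the factor above is exponential in $N$ as soon as $\kappa>\rho$. On a torus, this happens for every $\kappa>0$.

## 2 Overview of Main Contributions

**The first contribution** is an invariant $\kappa_*(M)$ that takes over the role of Ricci curvature. It is the largest amount of nonconvexity along $M$ under which Prékopa's theorem on log-concave marginals [19] remains true. It does not change when $M$ is replaced by $M^N$. Theorem 1 deduces that (1.2) is efficient for all $\kappa\le\kappa_*$.

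Other guarantees for manifold samplers use the Bakry–Émery condition [23], or a functional inequality that must be verified separately [14, 16]. On products, the criteria of Helffer and Ledoux (see [15]) already give dimension-free spectral gaps for weak interactions, without locating a transition. Bauerschmidt and Bodineau [2] treat quadratic interactions on products of spheres.

The link between Prékopa's theorem and a variance inequality is due to Brascamp and Lieb [5]. The Riemannian Prékopa–Leindler inequality, with Ricci curvature as its constant, is from [6]. A Prékopa-type inequality on tori, for a periodized Gaussian weight, appears in [13].

**The second contribution** is the converse. Theorem 2 shows that every $\kappa>\kappa_*$ makes sampling exponentially hard. On this class of targets, (1.2) is therefore efficient whenever any algorithm is.

The closest precedent is the spectral threshold for Ising models [8, 9], which concerns quadratic potentials on the hypercube. Encoding bits by coexisting phases is an idea from that literature [9, 21]. Hiding a mode from an oracle is standard in Euclidean lower bounds [10].

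**The third contribution** locates the threshold (Theorem 3). It always lies strictly above both zero and the least Ricci curvature, and we compute it exactly for the circle. On $SO(n)$ and $SU(n)$ the relative gain over Ricci curvature stays bounded below as $n\to\infty$. On spheres it tends to zero. The gain comes from the full curvature tensor, which enters [7] only as a source of discretization error. The proof adapts an integration by parts of Matsushima [17].

## 3 Preliminaries: Key Assumptions and Notation

**Assumption 1.** $(M,g)$ is a closed connected Riemannian manifold of positive dimension, and $M^N$ has the product metric, also written $g$.

**Assumption 2.** The potential $h:M^N\to\mathbb R$ is smooth, and $\nabla^2h\succeq-\kappa g$ for some $\kappa\ge0$.

**Assumption 3.** $\nabla^2h\preceq Lg$.

We write $D$ for the diameter of $M$, $\rho$ for its least Ricci curvature, and $\lambda_1$ for the first positive eigenvalue of $-\Delta$ on $M$. The spectral gap $\mathrm{gap}(h)$ is the largest $\lambda$ such that $\lambda\,\mathrm{Var}_{\mu_h}(f)\le\int|\nabla f|^2d\mu_h$ for all smooth $f$. A *local query* at $x$ returns the germ of $h$ at $x$, and hence all its derivatives there.

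**Definition 1.** Let $I$ be an open interval. A continuous $U:M\times I\to\mathbb R$ is *$\kappa$-admissible* if
$$s\mapsto U(\gamma(s),t_0+\tau s)+\tfrac\kappa2|\gamma'|^2s^2$$
is convex for every geodesic $\gamma$ and all $t_0\in I$, $\tau\in\mathbb R$. The manifold has property $P(\kappa)$ if
$$\phi_U(t):=-\log\int_Me^{-U(x,t)}\,d\mathrm{vol}(x)$$
is convex for every smooth $\kappa$-admissible $U$. Set
$$\kappa_*(M):=\sup\{\kappa\ge0:P(\kappa)\text{ holds}\}.$$

Property $P(0)$ is trivial, and $P(\kappa)$ gets stronger as $\kappa$ grows. Replacing $U$ by $(1-\eta)U$ and letting $\eta\downarrow0$ shows that $P(\kappa)$ holds exactly when $\kappa\le\kappa_*$.

If $M$ is homogeneous, $P(\kappa)$ extends to continuous $U$. Indeed, averaging $U$ against smooth approximate identities on the isometry group and in $t$ preserves admissibility. The averages are smooth and converge locally uniformly.

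### 3.1 An illustrative example: two poles on a sphere

Let $M=S^n$ be the unit sphere, $n\ge1$, with poles $\pm e$, and let $\kappa>0$. In nonnegative sectional curvature, $\frac12\mathrm d(\cdot,y)^2$ has second derivative at most $1$ along unit-speed geodesics, in the weak sense. Hence
$$U(x,t)=\max_\pm\big(\pm t-\tfrac\kappa2\mathrm d(x,\pm e)^2\big)$$
is $\kappa$-admissible.

Let $s$ be the latitude of $x$. Put $b=\kappa\pi/2$ and $J(s)=e^{\kappa s^2/2}\cos^{n-1}s$. Up to a constant, $U=|t+bs|-\kappa s^2/2$, so $e^{-\phi_U(t)}$ is proportional to
$$Z(t)=\int_{-\pi/2}^{\pi/2}J(s)e^{-|t+bs|}\,ds.$$
This function is even, and $Z''(0)=Z(0)-2/b$. Therefore
$$\kappa\le\kappa_*(S^n)\quad\Longrightarrow\quad b\int_0^{\pi/2}J(s)e^{-bs}\,ds\le1.\tag{3.1}$$
For the circle, this single example turns out to be the worst case.

## 4 A Variance Inequality That Survives Products

**Lemma 1.** For $\kappa>0$, property $P(\kappa)$ is equivalent to the following statement. For all smooth $V,f$ on $M$ with $A:=\nabla^2V+\kappa g\succ0$,
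$$\mathrm{Var}_{\mu_V}(f)\le\int\langle A^{-1}\nabla f,\nabla f\rangle\,d\mu_V.\tag{4.1}$$

**Lemma 2.** $\kappa_*(M_1\times M_2)=\min\{\kappa_*(M_1),\kappa_*(M_2)\}$.

### Proof Sketch for Lemmas 1 and 2

Inequality (4.1) says that $\phi_U''\ge0$ when $\partial_t^2U$ is as small as admissibility allows. For Lemma 2 we integrate out one factor at a time, and let a geodesic in the remaining variables play the role of $t$. Full proofs are in Appendix A.

## 5 Langevin MCMC up to the Threshold

**Theorem 1 (Efficient sampling).** Let Assumptions 1 and 2 hold with $\kappa\le\kappa_*=\kappa_*(M)$.

(a) For every $N$,
$$\mathrm{gap}(h)\ge\max\Big\{\kappa_*-\kappa,\ \frac{\kappa_*e^{-\kappa_*D^2/2}}N\Big\}.$$

(b) Let Assumption 3 also hold, and let $\varepsilon\in(0,1]$. There are a step size $\delta$ and a step count
$$K\le\mathrm{poly}(N,L)\,\varepsilon^{-2}\log^3(2/\varepsilon),$$
depending only on $M,N,L,\varepsilon$, such that (1.2) satisfies $W_1(\mathrm{Law}(x_K),\mu_h)\le\varepsilon$ from every starting point. The polynomial depends only on $M$.

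(c) If $M$ is homogeneous with nonnegative sectional curvature and $\kappa<\kappa_*$, then for every probability measure $\nu$,
$$W_2^2(\nu,\mu_h)\le\frac2{\kappa_*-\kappa}\,\mathrm{KL}(\nu\,\|\,\mu_h).$$

### Discussion of Theorem 1

The Bakry–Émery criterion gives the constant $\rho-\kappa$ in (a) and (c). The theorem replaces $\rho$ by $\kappa_*$ with no other loss. The potential may couple all $N$ factors arbitrarily, and (a) and (b) allow negative curvature. We have not optimized the degree of the polynomial.

### Proof Sketch of Theorem 1

Lemmas 1 and 2 give (4.1) on $M^N$ with constant $\kappa_*$, which yields the gap. On a compact manifold, a gap gives mixing from any point, and the one-step estimate of [7] transfers this to (1.2). Part (c) applies $P(\kappa_*)$ to an infimal convolution. See Appendix B.

## 6 Hardness beyond the Threshold

**Theorem 2 (Exponential lower bound).** Let Assumption 1 hold and let $\kappa>\kappa_*(M)$. There are $c,L,N_0>0$, depending only on $M$ and $\kappa$, with the following properties.

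(a) Let $N\ge N_0$, and consider any randomized algorithm that makes at most $e^{cN}$ local queries. For some $h$ satisfying Assumptions 2 and 3, its output law $\nu$ has
$$\mathrm{TV}(\nu,\mu_h)\ge1-e^{-cN},\qquad W_1(\nu,\mu_h)\ge c\sqrt N.$$

(b) Let $M=\mathbb R/2\pi\mathbb Z$. Consider potentials satisfying Assumptions 2 and 3, given by descriptions from which $h$ and $\nabla h$ can be evaluated in polynomial time. Unless $\mathsf{NP}=\mathsf{RP}$, no randomized polynomial-time algorithm attains $\mathrm{TV}\le1/2$, or $W_1\le1$, on all of them.

### Discussion of Theorem 2

Theorems 1 and 2 cover every value of $\kappa$. Sampling in $W_1$ with $\mathrm{poly}(N,L,1/\varepsilon)$ queries is possible **if and only if $\kappa\le\kappa_*(M)$**.

### Proof Sketch of Theorem 2

Take an admissible $U$ with $\phi_U$ not convex, and let $B$ copies of $M$ share the parameter $t$. The resulting block has two coexisting phases, so it stores a bit. The bit can be read by a function whose Hessian is only $O(1/B)$. For a large constant $B$, we can therefore reward a hidden string of $\lfloor N/B\rfloor$ bits at almost no cost in convexity. See Appendix C.

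## 7 Locating the Threshold

Let $a_*=1.3069\ldots$ be the unique positive solution of
$$a\int_0^ae^{s^2/2}\,ds=e^{a^2/2}.$$

**Theorem 3 (Value of the threshold).**

(a) Under Assumption 1, $\max\{0,\rho\}<\kappa_*(M)\le\lambda_1$.

(b) $\kappa_*(\mathbb R/2\pi\mathbb Z)=(2a_*/\pi)^2=0.6922\ldots$

(c) Let $G$ be a compact connected semisimple Lie group whose metric is a negative multiple of the Killing form, so that $\mathrm{Ric}=\rho g$. Then $\kappa_*(G)\ge1.02\,\rho$.

(d) For $n\ge2$,
$$\frac1{50(n-1)}\le\kappa_*(S^n)-(n-1)\le\frac4{n-1}.$$

**Corollary 1.** Let $G$ be as in (c), and let $h$ be smooth with $\mathrm{Ric}+\nabla^2h\succeq-\frac\rho{200}g$ on $G^N$. Then $\mathrm{gap}(h)\ge3\rho/200$, and $\mu_h$ satisfies the log-Sobolev inequality
$$\mathrm{KL}(\nu\,\|\,\mu_h)\le\frac{300}\rho\int\Big|\nabla\log\frac{d\nu}{d\mu_h}\Big|^2d\nu.$$

### Discussion of Theorem 3

The constants in Corollary 1 do not depend on the dimension of $G$, so it has content even for $N=1$. On $SO(n)$, $n\ge3$, with the Frobenius metric, $\rho=(n-2)/4$. For $\kappa=1.005\rho$, the bound of [7] is exponential in $n^2$. Corollary 1 and Lemma 3 below give a step count polynomial in $n$, $L$ and $1/\varepsilon$.

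The exact transition concerns $N\to\infty$ with $M$ fixed. For a single group of growing dimension we prove only the tractable side. We do not know closed forms for $\kappa_*$ in (c) and (d).

### Proof Sketch of Theorem 3

Bochner's formula contains a Ricci term and a term $|\nabla^2u|^2$, and the Bakry–Émery argument discards the second. If it were small, $\nabla u$ would be almost parallel on the region carrying the measure. Curvature prevents this unless that region is small. Closed geodesics, in turn, prevent a semiconvex potential from concentrating the measure too much.

On the circle, (4.1) is a Sturm–Liouville problem. An explicit function of its Riccati variables shows that the example of Section 3.1 is extremal. See Appendix D.

## References

[1] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.

[2] R. Bauerschmidt, T. Bodineau. A very simple proof of the LSI for high temperature spin systems. *J. Funct. Anal.*, 2019.

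[3] S. Bobkov, F. Götze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *J. Funct. Anal.*, 1999.

[4] S. Bobkov, M. Ledoux. From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *GAFA*, 2000.

[5] H. Brascamp, E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.

[6] D. Cordero-Erausquin, R. McCann, M. Schmuckenschläger. A Riemannian interpolation inequality à la Borell, Brascamp and Lieb. *Invent. Math.*, 2001.

[7] X. Cheng, J. Zhang, S. Sra. Efficient sampling on Riemannian manifolds via Langevin MCMC. *NeurIPS*, 2022. arXiv:2402.10357.

[8] R. Eldan, F. Koehler, O. Zeitouni. A spectral condition for spectral gap. *Probab. Theory Related Fields*, 2022.

[9] A. Galanis, A. Kalavasis, A. V. Kandiros. On sampling from Ising models with spectral constraints. *RANDOM*, 2024.

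[10] R. Ge, H. Lee, A. Risteski. Simulated tempering Langevin Monte Carlo II. Preprint, 2018.

[11] S. Helgason. *Differential Geometry, Lie Groups, and Symmetric Spaces.* Academic Press, 1978.

[12] R. Holley, D. Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. *J. Stat. Phys.*, 1987.

[13] J. Hultgren. Permanental point processes on real tori, theta functions and Monge–Ampère equations. *Ann. Fac. Sci. Toulouse*, 2019.

[14] M. Jiang. Mixing of geodesic walk Metropolis on Riemannian manifolds. arXiv:2612.42045.

[15] M. Ledoux. Logarithmic Sobolev inequalities for unbounded spin systems revisited. *Séminaire de Probabilités XXXV*, 2001.

[16] M. Li, M. Erdogdu. Riemannian Langevin algorithm for solving semidefinite programs. arXiv:2010.11176.

[17] Y. Matsushima. On the first Betti number of compact quotient spaces of higher-dimensional symmetric spaces. *Ann. of Math.*, 1962.

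[18] F. Otto, C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*, 2000.

[19] A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 1973.

[20] H. Shen, R. Zhu, X. Zhu. A stochastic analysis approach to lattice Yang–Mills at strong coupling. *Comm. Math. Phys.*, 2023.

[21] A. Sly. Computational transition at the uniqueness threshold. *FOCS*, 2010.

[22] D. Spielman. Linear-time encodable and decodable error-correcting codes. *IEEE Trans. Inform. Theory*, 1996.

[23] Z. Zhan, M. Sugiyama. Riemannian Langevin dynamics: strong convergence of geometric Euler–Maruyama scheme. arXiv:2603.03626.

# Appendices

Appendix A proves Lemmas 1 and 2. Appendices B, C and D prove Theorems 1, 2 and 3.

We use one elementary fact twice. If $\nabla^2V\succeq-\kappa g$ on a closed manifold of diameter $\mathcal R$, then expanding along geodesics from a maximum point of $V$ gives
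$$\max V-\min V\le\kappa\mathcal R^2/2.\tag{O}$$

## A Marginals and Products

**Proof of Lemma 1.** For smooth $U$, differentiation under the integral gives
$$\phi_U''(t)=\mathbb E[\partial_t^2U]-\mathrm{Var}(\partial_tU),\tag{A.1}$$
with both moments taken under $\mu_{U(\cdot,t)}$. Admissibility means that
$$\begin{pmatrix}\nabla_x^2U+\kappa g&\nabla_x\partial_tU\\(\nabla_x\partial_tU)^\top&\partial_t^2U\end{pmatrix}\succeq0.\tag{A.2}$$

Assume (4.1), and let $U$ be admissible. It suffices to treat $(1-\eta)U$ for small $\eta>0$, so we may assume that the upper left block $A$ is positive definite. The Schur complement gives
$$\partial_t^2U\ge\langle A^{-1}\nabla_x\partial_tU,\nabla_x\partial_tU\rangle.$$
Now (4.1) with $f=\partial_tU$ shows that (A.1) is nonnegative.

Conversely, assume $P(\kappa)$. Given $V$ and $f$, put $q=\langle A^{-1}\nabla f,\nabla f\rangle$ and
$$U=V+tf+\tfrac{t^2}2(q+\eta),\qquad\eta>0.$$
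The matrix (A.2) is positive definite at $t=0$. By compactness it stays so for small $|t|$. Then (A.1) gives $\mathrm{Var}_{\mu_V}(f)\le\int q\,d\mu_V+\eta$. Let $\eta\downarrow0$. ∎

**Proof of Lemma 2.** Functions that ignore one factor show that $P(\kappa)$ for the product implies it for each factor.

Conversely, suppose both factors have $P(\kappa)$. Let $U$ be smooth and $\kappa$-admissible on $M_1\times M_2\times I$, and set
$$\tilde U(x_2,t)=-\log\int_{M_1}e^{-U(x_1,x_2,t)}\,d\mathrm{vol}(x_1).$$
Fix a geodesic $\gamma$ of $M_2$ and numbers $t_0,\tau$. The function
$$(x_1,s)\mapsto U(x_1,\gamma(s),t_0+\tau s)+\tfrac\kappa2|\gamma'|^2s^2$$
is $\kappa$-admissible on $M_1$, because squared speeds add in a product. By $P(\kappa)$ for $M_1$, the function $\tilde U(\gamma(s),t_0+\tau s)+\frac\kappa2|\gamma'|^2s^2$ is convex in $s$.

Thus $\tilde U$ is $\kappa$-admissible on $M_2$. By $P(\kappa)$ for $M_2$, the function $\phi_{\tilde U}=\phi_U$ is convex. ∎

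## B Proof of Theorem 1

### B.1 From a spectral gap to the algorithm

**Lemma 3.** There is an absolute constant $C$ with the following property. Let $h$ be smooth on a closed connected manifold. Let $\Lambda\ge2$ bound the dimension, the diameter, the absolute sectional curvatures, $\|\nabla^2h\|$ and $1/\mathrm{gap}(h)$. For $\varepsilon\in(0,1]$ there are $\delta$ and $K\le\Lambda^C\varepsilon^{-2}\log^3(2/\varepsilon)$, depending only on $\Lambda$ and $\varepsilon$, such that $W_1(\mathrm{Law}(x_K),\mu_h)\le\varepsilon$ for every $x_0$.

**Proof.** The absolute constant $C$ may change from line to line. Let $P_t$ be the semigroup of (1.1).

**Step 1: Known estimates.** Since $h$ has a critical point, $|\nabla h|\le\Lambda^2$. So $\Lambda^2$ bounds the dimension, the curvature, the drift and its derivative. Under these bounds, [7, Lemma 7] gives the following. For $\delta\le\Lambda^{-C}$, one step of (1.2) and the diffusion at time $\delta$, started from the same point, can be coupled with
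$$\mathbb E\,\mathrm d(x_1,x(\delta))^2\le\Lambda^C\delta^3.\tag{B.1}$$

We also have $\mathrm{Ric}+\nabla^2h\succeq-\Lambda^2g$. Put $\tau=\Lambda^{-2}$. The gradient bound, the reverse Poincaré inequality and Wang's Harnack inequality [1, §§3.2, 4.7, 5.6] give
$$\mathrm{Lip}(P_tf)\le C\,\mathrm{Lip}(f)\ \ (t\le\tau),\qquad\mathrm{Lip}(P_\tau f)\le C\Lambda\|f\|_\infty,$$
$$(P_\tau f(x))^2\le e^{C\Lambda^2\mathrm d(x,y)^2}P_\tau(f^2)(y).$$

**Step 2: Mixing of the diffusion.** Let $f$ be 1-Lipschitz with $\int f\,d\mu_h=0$, so $\|f\|_\infty\le\Lambda$. The first two estimates give $\mathrm{Lip}(P_tf)\le C\Lambda^2$ for all $t\ge0$. Integrating the third in $y$ against $\mu_h$ gives
$$\|P_Tf\|_\infty\le e^{C\Lambda^4}\|P_{T-\tau}f\|_{L^2(\mu_h)}\le\Lambda e^{C\Lambda^4-(T-\tau)/(2\Lambda)}.$$
This is at most $\varepsilon/2$ for $T=C\Lambda^5\log(2/\varepsilon)$.

**Step 3: Discretization.** Put $\delta=T/K$ and $f_k=P_{(K-k-1)\delta}f$. By (B.1),
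$$|\mathbb Ef(x_K)-P_Tf(x_0)|\le\sum_{k<K}\big|\mathbb E[f_k(x_{k+1})-P_\delta f_k(x_k)]\big|\le\Lambda^CT^{3/2}K^{-1/2}.$$
A choice of $K$ of the stated size makes this at most $\varepsilon/2$, and also makes $\delta$ small enough for (B.1). Kantorovich duality completes the proof. ∎

### B.2 The three assertions

**(a)** By Lemmas 1 and 2, inequality (4.1) holds on $M^N$ with constant $\kappa_*$. If $\kappa<\kappa_*$, then $A\succeq(\kappa_*-\kappa)g$, so $\mathrm{gap}(h)\ge\kappa_*-\kappa$.

For any $\kappa\le\kappa_*$, this bound applied to $(1-1/N)h$ gives a gap of at least $\kappa_*/N$. By (O), the remainder $h/N$ has oscillation at most $\kappa_*D^2/2$. A perturbation with oscillation $\omega$ changes the gap by a factor of at most $e^\omega$ [12]. This gives the second bound.

**(b)** Theorem 3(a), whose proof does not use Theorem 1, gives $\kappa_*>0$. The absolute sectional curvatures of $M^N$ obey the same bound as those of $M$. So Lemma 3 applies with $\Lambda=C_M(N+L)$, where $C_M$ depends only on $M$.

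**(c)** The argument is in the spirit of [4]. Put $r=\kappa_*-\kappa$. For Lipschitz $f$, define
$$Qf(x)=\min_y\big\{f(y)+\tfrac r2\mathrm d(x,y)^2\big\}.$$
Since the sectional curvature is nonnegative, each function $h(x)-tf(y)-\frac r2\mathrm d(x,y)^2$ is $\kappa_*$-admissible in $(x,t)$. So is their maximum over $y$, which is $h-Q(tf)$. Since $M^N$ is homogeneous, it follows that
$$t\mapsto\log\int e^{Q(tf)}d\mu_h$$
is concave.

This function vanishes at $0$. Its derivative there is $\int f\,d\mu_h$, because $0\le tf-Q(tf)\le t^2\mathrm{Lip}(f)^2/(2r)$. Hence $\log\int e^{Qf}d\mu_h\le\int f\,d\mu_h$, which is the dual form of (c) [3]. ∎

## C Proof of Theorem 2

**Step 1: Two phases.** Fix $\kappa_1\in(\kappa_*,\kappa)$, and a smooth $\kappa_1$-admissible $U$ for which $\phi=\phi_U$ is not convex. After an affine change of $t$, we may assume that $\phi''<0$ on $[-1,1]$. After adding a linear function of $t$ to $U$, we may also assume $\phi(-1)=\phi(1)$. Then $\phi'(-1)>0>\phi'(1)$.

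Write $p_t=\mu_{U(\cdot,t)}$. We claim that $p_{-1}\ne p_1$. Otherwise $U(\cdot,-1)=U(\cdot,1)$, and convexity in $t$ gives $U(\cdot,0)\le U(\cdot,1)$. This implies $\phi(0)\le\phi(1)$, contradicting strict concavity. We can therefore choose a smooth $f$ on $M$ with $\int f\,dp_1>1$ and $\int f\,dp_{-1}<-1$.

**Step 2: A block that stores a bit.** On $M^B$ define the smooth function
$$W(x)=-\log\int_{-1}^1\exp\Big(-\sum_{i=1}^BU(x_i,t)\Big)dt.$$
For any geodesic $\gamma$ of $M^B$, the function $\sum_iU(\gamma_i(s),t)+\frac{\kappa_1}2|\gamma'|^2s^2$ is convex in $(s,t)$. Euclidean marginals of log-concave functions are log-concave [19], so $\nabla^2W\succeq-\kappa_1g$.

The measure $\mu_W$ is a mixture of the products $p_t^{\otimes B}$, where $t$ has density proportional to $e^{-B\phi(t)}$ on $[-1,1]$. By Laplace's method, as $B\to\infty$ this mixing law converges to a law on $\{\pm1\}$ with positive weights proportional to $1/|\phi'(\pm1)|$.

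Fix a smooth $\chi:\mathbb R\to[-1,1]$ with $\chi(s)=\mathrm{sign}(s)$ for $|s|\ge\frac12$, and put
$$\sigma(x)=\chi\Big(\frac1B\sum_{i=1}^Bf(x_i)\Big).$$
By Chebyshev's inequality and the chain rule, there are $c_0,C_0>0$, independent of $B$, such that for all large $B$
$$\mu_W(\sigma=1)>c_0,\qquad\mu_W(\sigma=-1)>c_0,\qquad|\nabla\sigma|^2+\|\nabla^2\sigma\|\le C_0/B.$$

**Step 3: Planting a string.** Split the factors of $M^N$ into $k=\lfloor N/B\rfloor$ blocks $x^{(1)},\dots,x^{(k)}$, ignoring any left over. Fix a smooth $\xi\ge0$ that vanishes on $(-\infty,\frac34]$ and has $\xi(1)\ge1+\log(1/c_0)$. For $w\in\{\pm1\}^k$, set
$$h_0=\sum_jW(x^{(j)}),\qquad m_w=\frac1k\sum_jw_j\,\sigma(x^{(j)}),\qquad h_w=h_0-k\,\xi(m_w).$$

The blocks use disjoint variables, so $|\nabla m_w|^2$ and $\|\nabla^2m_w\|$ are at most $C_0/(kB)$. Hence $\|\nabla^2(h_w-h_0)\|\le C_1/B$, with $C_1$ independent of $B$ and $k$. Fix a large $B$ with $C_1/B<\kappa-\kappa_1$. Every $h_w$ then satisfies Assumptions 2 and 3, with $L$ independent of $N$.

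Since $\mu_{h_0}(m_w=1)\ge c_0^k$, we have $\int e^{k\xi(m_w)}d\mu_{h_0}\ge e^k$. Therefore
$$\mu_{h_w}(m_w\le\tfrac34)\le e^{-k}.\tag{C.1}$$

**Step 4: The oracle hides the string.** Run an algorithm with at most $q$ queries on $h_0$, and draw $w$ uniformly and independently. For each fixed $x$, Hoeffding's inequality gives $\mathbb P_w(m_w(x)>\frac12)\le e^{-k/8}$. So there is a $w$ for which, with probability at least $1-(q+1)e^{-k/8}$, all queries and the output lie in $\{m_w\le\frac12\}$.

On that set $h_w$ and $h_0$ have the same germs. On this event, the run on $h_w$ with the same randomness is therefore identical. By (C.1), its output law satisfies
$$\nu(m_w\le\tfrac12)-\mu_{h_w}(m_w\le\tfrac34)\ge1-(q+1)e^{-k/8}-e^{-k}.$$
This bounds the total variation distance from below. It also bounds the mass that any coupling must move from $\{m_w\le\frac12\}$ to $\{m_w>\frac34\}$. These sets are at distance at least $\frac14\sqrt{kB/C_0}$. Taking $c$ small and $N_0$ large proves (a).

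**Step 5: NP-hardness.** We use binary codes that encode $n$ bits into $k=\Theta(n)$ signs and correct $2\beta k$ errors, for a constant $\beta>0$, with polynomial-time encoding and decoding [22].

Repeat the construction with $\xi$ vanishing on $(-\infty,1-\beta/2]$, enlarging $B$ and $L$ if needed. Choose $\chi$ and $\xi$ so that they and their derivatives are computable in polynomial time. Choose $f$ to be a trigonometric polynomial with rational coefficients. Once $B$ is fixed, replace $W$ by such a polynomial as well. The strict inequalities in Steps 2 and 3 leave room for a sufficiently close $C^2$ approximation.

Suppose $w$ is a codeword and $m_w(x)\ge1-\beta$. Then $w_j\sigma(x^{(j)})\le\frac12$ for at most $2\beta k$ indices. So the sets $\{m_w\ge1-\beta\}$ are disjoint, and $w$ can be decoded from approximate values of the $\sigma(x^{(j)})$.

Given a Boolean formula in $n$ variables, let $\mathcal S$ be the set of encodings of its satisfying assignments, and set
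$$h=h_0-k\sum_{w\in\mathcal S}\xi(m_w).$$
The supports are disjoint, so the Hessian bounds still hold. To evaluate $h$ and $\nabla h$, decode the only possible active $w$ and test the formula.

If $\mathcal S$ is nonempty, the argument for (C.1) shows that $\bigcup_{w\in\mathcal S}\{m_w>1-\beta/2\}$ has $\mu_h$-measure at least $1-e^{-k}$. This set is at distance $\Omega(\sqrt N)$ from the complement of $\bigcup_{w\in\mathcal S}\{m_w\ge1-\beta\}$. For large $n$, a sample with $\mathrm{TV}\le\frac12$ or $W_1\le1$ thus decodes to a satisfying assignment with probability at least $\frac13$. This proves (b). ∎

## D Proof of Theorem 3

### D.1 General manifolds

**Lemma 4.** Let $\kappa>0$. Suppose that for all smooth $u$ and $V$ with $\nabla^2V\succeq-\kappa g$,
$$\int\big(|\nabla^2u|_{\rm HS}^2+\mathrm{Ric}(\nabla u,\nabla u)\big)d\mu_V\ge\kappa\int|\nabla u|^2d\mu_V.\tag{D.1}$$
Then $\kappa_*\ge\kappa$.

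**Proof.** Let $V,A$ be as in Lemma 1, and let $f$ have $\mu_V$-mean zero. Solve $-\Delta u+\langle\nabla V,\nabla u\rangle=f$. The integrated Bochner formula and (D.1) give
$$\int f^2d\mu_V=\int\big(|\nabla^2u|_{\rm HS}^2+(\mathrm{Ric}+\nabla^2V)(\nabla u,\nabla u)\big)d\mu_V\ge\int\langle A\nabla u,\nabla u\rangle d\mu_V.$$
We also have $\int f^2d\mu_V=\int\langle\nabla f,\nabla u\rangle d\mu_V$. Cauchy–Schwarz now gives (4.1). ∎

**Proof of (a).** Taking $V=0$ in (4.1) gives $\kappa_*\le\lambda_1$.

The function $\Gamma=|\nabla^2u|_{\rm HS}^2+\mathrm{Ric}(\nabla u,\nabla u)-\rho|\nabla u|^2$ is nonnegative. Bochner's formula gives
$$\int\Gamma\,d\mathrm{vol}\ge(\lambda_1-\rho)\int|\nabla u|^2d\mathrm{vol}.$$
Equality holds for a first eigenfunction, whose Hessian is nonzero, so $\lambda_1>\rho$. By (O), inequality (D.1) holds whenever
$$\kappa\le\rho+(\lambda_1-\rho)e^{-\kappa D^2/2}.$$
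This condition is strict at $\kappa=\max\{0,\rho\}$, so it also holds for slightly larger $\kappa$. ∎

### D.2 The circle

Define
$$F(u)=\int_0^ue^{s^2/2}ds,\qquad\Phi(a)=\frac{e^{a^2/2}}a-F(a),\qquad\psi(a)=-\Phi'(a)=\frac{e^{a^2/2}}{a^2}.$$
Then $\Phi$ is a decreasing bijection from $(0,\infty)$ to $\mathbb R$, and $\Phi(a_*)=0$.

**Lemma 5.**

(i) If $z\ge0$ and $ze^{u^2/2}+F(u)=\Phi(a)$, then $e^{u^2/2}(z^2+uz+1)\le\psi(a)$.

(ii) If $\Phi(a_1)+\Phi(a_2)=0$, then $a_1+a_2\ge2a_*$.

**Proof.** (i) Fix $a$, and regard $z=e^{-u^2/2}(\Phi(a)-F(u))$ as a function of $u$. It is nonnegative on a half-line containing $u=-a$, where it equals $1/a$. From $dz/du=-1-uz$ we get
$$\frac d{du}\Big[e^{u^2/2}(z^2+uz+1)\Big]=-e^{u^2/2}z(1+uz).$$
For $u<0$ we have $1+uz=|u|e^{-u^2/2}(\Phi(|u|)-\Phi(a))$. So on the half-line, $1+uz$ is negative for $u<-a$ and positive for $u>-a$. The bracket is therefore largest at $u=-a$, where it equals $\psi(a)$.

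(ii) Since $\int_0^1e^{s^2}ds>1+\frac13+\frac1{10}>\frac e2$, we have $\Phi(\sqrt2)<0$, and hence $a_*^2<2$. For $0\le t<a_*$,
$$\log\frac{\psi(a_*+t)}{\psi(a_*-t)}=2a_*t-4\,\mathrm{artanh}(t/a_*)\le t\,(2a_*-4/a_*)\le0.$$
Thus $\Phi(a_*-t)+\Phi(a_*+t)$ is nondecreasing in $t$, and so is nonnegative. If $a_1+a_2<2a_*$, then
$$\Phi(a_1)+\Phi(a_2)>\Phi(a_1)+\Phi(2a_*-a_1)\ge0.\qquad∎$$

**Proof of (b).**

**Step 1: Upper bound.** Take $n=1$ in (3.1), and put $a=\sqrt\kappa\,\pi/2$. After the substitution $r=a-\sqrt\kappa\,s$, the inequality reads $ae^{-a^2/2}F(a)\le1$. This is equivalent to $a\le a_*$.

**Step 2: Reduction to an arc.** By rescaling, it remains to prove (4.1) with $\kappa=1$ on a circle of length $4a_*$. Let $A=V''+1>0$ and $p=e^{-V}$. Note that $\int A\,dx=4a_*$.

Suppose (4.1) fails. Then the problem $-(pf'/A)'=\lambda pf$ has an eigenvalue $\lambda\in(0,1)$. Its eigenfunction takes both signs, so it has at least two nodal arcs. On one of them, $\int A\,dx\le2a_*$.

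Let $x_0$ be the left endpoint of that arc. Let $f$ now denote the solution of
$$(pf'/A)'+pf=0,\qquad f(x_0)=0,\quad f'(x_0)=1.$$
By Sturm's comparison theorem, its next zero $x_2$ lies strictly inside the arc. Hence
$$\int_{x_0}^{x_2}A\,dx<2a_*.\tag{D.2}$$
The function $pf'/A$ decreases strictly on $(x_0,x_2)$, so $f'$ has exactly one zero $x_1$ there.

**Step 3: The Riccati variables.** Put $u=-V'$ and $z=f'/(Af)$. Then
$$u'=1-A,\qquad z'=-1-uz-Az^2.$$
On $(x_0,x_1]$ we have $z\ge0$. Define $a(x)$ there by $\Phi(a)=ze^{u^2/2}+F(u)$. Differentiating and applying Lemma 5(i),
$$\psi(a)\,a'=A\,e^{u^2/2}(z^2+uz+1)\le A\,\psi(a).$$
So $a'\le A$. As $x\downarrow x_0$ we have $z\to+\infty$ while $u$ stays bounded, so $a\to0$. Since $z(x_1)=0$,
$$\int_{x_0}^{x_1}A\,dx\ge\Phi^{-1}\big(F(u(x_1))\big).$$
Reversing the direction of $x$ changes the signs of $u$ and $z$. The same argument then gives
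$$\int_{x_1}^{x_2}A\,dx\ge\Phi^{-1}\big(-F(u(x_1))\big).$$
By Lemma 5(ii), the two integrals add up to at least $2a_*$. This contradicts (D.2). ∎

### D.3 Symmetric spaces

We use the convention that $\langle R(v,w)w,v\rangle$ is the sectional curvature of an orthonormal pair $v,w$. Sums run over an orthonormal basis $(e_i)$.

**Lemma 6.** Let $M$ be a symmetric space of compact type with $\mathrm{Ric}=\rho g$. Suppose $\theta\in(0,1]$ satisfies
$$\sum_{i,j}|R(e_i,e_j)v|^2\ge\theta\rho^2|v|^2\quad\text{for all }v.$$
Then $\kappa_*(M)\ge(1+\theta^2/50)\rho$.

**Proof.** Rescale so that $\rho=1$, and put $\kappa=1+\theta^2/50$. We verify (D.1). Recall that $\nabla R=0$ and that the sectional curvature is nonnegative.

**Step 1: Closed geodesics bound the gradient.** We claim that for every unit vector $e$,
$$\langle R(\nabla V,e)e,\nabla V\rangle\le\pi^2\kappa^2.\tag{D.3}$$
Place $\nabla V(x)$ in a maximal abelian subspace of $T_xM$, and view the restricted roots $\alpha$ as vectors in it. We use two standard facts [11, Ch. VII]:

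- The nonzero eigenvalues of $R(\cdot,\nabla V)\nabla V$ have the form $\langle\alpha,\nabla V\rangle^2$.
- Each $\alpha$ is tangent to a complete totally geodesic surface of constant curvature $|\alpha|^2$.

By the second fact, the unit-speed geodesic $\gamma$ in direction $\alpha$ has period $\ell=2\pi/|\alpha|$. Semiconvexity gives
$$V(x)=V(\gamma(\pm\ell))\ge V(x)\pm\ell\,\langle\nabla V,\alpha\rangle/|\alpha|-\kappa\ell^2/2.$$
Thus $|\langle\alpha,\nabla V\rangle|\le\pi\kappa$, which proves (D.3).

**Step 2: Integration by parts.** Put $S=\nabla^2u$, and define a vector field $Y$ by
$$\langle Y,v\rangle=\sum_j\langle Se_j,R(v,e_j)\nabla u\rangle.$$
At a given point, choose the basis so that $Se_i=s_ie_i$, and write $K_{ij}=\langle R(e_i,e_j)e_j,e_i\rangle$. Using $\nabla R=0$ and the Ricci identity $(\nabla^2_{ij}-\nabla^2_{ji})\nabla u=R(e_i,e_j)\nabla u$, we obtain
$$\mathrm{div}\,Y=\frac12\sum_{i,j}|R(e_i,e_j)\nabla u|^2-\sum_{i,j}K_{ij}s_is_j.$$
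The matrix $(K_{ij})$ is symmetric with nonnegative entries, and its rows sum to $1$. Hence
$$\mathrm{div}\,Y\ge\tfrac\theta2|\nabla u|^2-|S|_{\rm HS}^2.\tag{D.4}$$

The forms $b_j(v,w)=\langle R(v,e_j)e_j,w\rangle$ are positive semidefinite and sum to $g$. By Cauchy–Schwarz and (D.3),
$$b_j(\nabla V,\nabla u)^2\le\pi^2\kappa^2\,b_j(\nabla u,\nabla u).$$
It follows that
$$|\langle Y,\nabla V\rangle|=\Big|\sum_js_j\,b_j(\nabla V,\nabla u)\Big|\le\pi\kappa\,|S|_{\rm HS}|\nabla u|.\tag{D.5}$$

**Step 3: Conclusion.** For nonconstant $u$, define $y\ge0$ by
$$y^2=\int|S|_{\rm HS}^2d\mu_V\Big/\int|\nabla u|^2d\mu_V.$$
The identity $\int\mathrm{div}\,Y\,d\mu_V=\int\langle Y,\nabla V\rangle d\mu_V$, together with (D.4) and (D.5), gives
$$\theta\le2y^2+2\pi\kappa y.$$
If $y^2<\theta^2/50$, the right side would be less than $\theta\,(0.04+2.04\pi/\sqrt{50})<\theta$. So $1+y^2\ge\kappa$, which is (D.1). ∎

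**Proof of (c).** A group with a bi-invariant metric is a symmetric space, with $R(v,w)z=-\frac14[[v,w],z]$ and $\sum_i|[e_i,v]|^2=4\rho|v|^2$. By invariance of the metric,
$$\sum_{i,j}\langle[e_i,e_j],v\rangle^2=4\rho|v|^2.$$
Consequently
$$\sum_{i,j}|R(e_i,e_j)v|^2=\frac{4\rho}{16}\sum_l|[e_l,v]|^2=\rho^2|v|^2.$$
Apply Lemma 6 with $\theta=1$. ∎

**Proof of (d).** Put $m=n-1=\rho$. On $S^n$ we have $\sum_{i,j}|R(e_i,e_j)v|^2=2m|v|^2$. Lemma 6 with $\theta=1/m$ gives the lower bound.

For $m\le4$, the upper bound follows from $\kappa_*\le\lambda_1=m+1$. For $m\ge5$, take $\kappa=m+4/m$ in Section 3.1, and extend $J$ by zero beyond $\pi/2$. Since $e^{s^2/2}\cos s\ge1-s^4/4$ on $[0,\sqrt2]$, we have
$$J(s)\ge(1-ms^4/4)(1+2s^2/m)\qquad\text{for all }s\ge0.$$
Using $b^2\ge2m^2$,
$$b\int_0^\infty J(s)e^{-bs}ds\ge1+\frac1{b^2}\Big(\frac4m-\frac{6m}{b^2}-\frac{360}{b^4}\Big)\ge1+\frac1{b^2}\Big(\frac1m-\frac{90}{m^4}\Big)>1.$$
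By (3.1), $\kappa_*(S^n)<m+4/m$. ∎

**Proof of Corollary 1.** Here $\kappa=1.005\rho$, so Theorem 3(c) gives $\kappa_*-\kappa\ge r:=3\rho/200$. Theorem 1 gives the spectral gap, and also $W_2^2\le2\,\mathrm{KL}/r$.

Write $\mathcal I$ for the integral in the statement. Since $\mathrm{Ric}+\nabla^2h\succeq-\frac r3g$, the HWI inequality [18] on manifolds (see [1, Ch. 9]) gives
$$\mathrm{KL}\le W_2\sqrt{\mathcal I}+\frac r6W_2^2\le\sqrt{2\,\mathrm{KL}\cdot\mathcal I/r}+\frac13\mathrm{KL}.$$
Therefore $\mathrm{KL}\le9\mathcal I/(2r)=300\,\mathcal I/\rho$. ∎
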